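# On the Maximal Identifying Content of Instrument Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the instrument monotonicity assumption of Imbens and Angrist (1994), when compatible with the data, can shrink the identified set for the joint distribution of potential outcomes in a model with a binary treatment and an exogenous $K$-valued instrument. Measured in total variation, the largest possible shrinkage is $1/3$ when $K=2$, for any number of outcome values from two upward. As $K$ grows, it approaches one. The remainder is of order $1/K$ for a binary outcome, $\varphi^{-K/2}$ for a ternary outcome, where $\varphi$ is the golden ratio, and $2^{-K/2}$ for an unrestricted real outcome. I obtain the exact value for a binary outcome and every $K$, and the exact order in $K$ for every fixed number of outcome values.

## 1 Introduction

This paper determines how much instrument monotonicity can add to what the data reveal about the joint distribution of potential outcomes. Let $D\in\{0,1\}$ be a treatment and $Z\in\{0,\dots,K-1\}$ an instrument, where $K\ge2$ and every value has positive probability. The potential outcomes $Y_0,Y_1$ lie in a Borel set $\mathcal Y\subseteq\mathbf R$ with $n\in\{2,3,\dots,\infty\}$ elements. With $D_z$ denoting potential treatments, the observed variables satisfy
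$$Y=Y_D,\qquad D=D_Z. \tag{1}$$
I maintain instrument exogeneity,
$$(Y_0,Y_1,D_0,\dots,D_{K-1})\perp Z. \tag{2}$$
Once the instrument values are labelled in order of their treatment rates, the monotonicity assumption of Imbens and Angrist (1994) reads
$$D_0\le D_1\le\dots\le D_{K-1}. \tag{3}$$

Earlier work finds, in various versions of this model, that (3) does not tighten the bounds on the means or marginal distributions of the potential outcomes unless the data refute it; see Balke and Pearl (1997), Heckman and Vytlacil (2001), Kitagawa (2021) and Bai et al. (2024). Kamat (2018) shows that the joint distribution is different. For $n=K=2$, he characterizes when (3) strictly shrinks its identified set. Bai, Shaikh and Vytlacil (2026) give linear programs for the largest tightening of a given parameter on given finite supports, and apply them to (3) with a binary instrument. These results leave open how large the effect found by Kamat can become when the parameter and the supports are allowed to vary.

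I bound this effect simultaneously for all parameters $E[f(Y_0,Y_1)]$ with $0\le f\le1$, and construct examples showing that the bound has the right order. With a binary instrument, (3) moves neither endpoint of an identified set by more than $1/3$. That value is already reached in Kamat's model, so richer outcomes cannot improve on it.

Richer instruments can. With a ternary outcome and eight instrument values, there are data under which (3) implies that treatment affects nobody, while exogeneity alone allows it to affect $10/11$ of the population. No data on these supports produce a larger discrepancy. In general, the rate at which the largest discrepancy approaches one is governed by the Fibonacci sequence of order $n-1$. The rate is polynomial for a binary outcome and exponential as soon as the outcome has a third value.

## 2 Identification Analysis

Let $P$ be the distribution of the data, and let $P_{d|z}$ be the measure $\text{Prob}\{Y\in\cdot\,,D=d\mid Z=z\}$. For $1\le k\le K-1$, define
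$$\alpha_k=P_{0|k-1}-P_{0|k},\qquad \beta_k=P_{1|k}-P_{1|k-1},$$
and set $\beta_0=P_{1|0}$ and $\alpha_K=P_{0|K-1}$. The data are compatible with (1)–(3) if and only if
$$\alpha_k\ge0\ \text{ and }\ \beta_k\ge0\quad\text{for }1\le k\le K-1; \tag{4}$$
see Kitagawa (2015). Let $m_k$ be the total mass of $\alpha_k$ or $\beta_k$, which agree when both are defined. Under (3), $m_0$ is the share of always-takers, $m_K$ is the share of never-takers, and the other $m_k$ are the shares first treated at $Z=k$.

Let $\Theta_E$ be the set of distributions of $(Y_0,Y_1)$ compatible with $P$, (1) and (2). Let $\Theta_{EM}\subseteq\Theta_E$ be the corresponding set when (3) is added. Write $U_E(\mathcal A)$ and $U_{EM}(\mathcal A)$ for the sharp upper bounds on the probability of an event $\mathcal A\subseteq\mathcal Y^2$. I measure the identifying content of (3) by the Hausdorff distance in total variation between the two sets,
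$$\Delta(P)=\sup_{\mu\in\Theta_E}\ \inf_{\nu\in\Theta_{EM}}\ \sup_{\mathcal A}\,|\mu(\mathcal A)-\nu(\mathcal A)|.$$
For every measurable $f$ with values in $[0,1]$, imposing (3) moves each sharp bound on $E[f(Y_0,Y_1)]$ by at most $\Delta(P)$. The object of interest is
$$\Gamma(n,K)=\sup\{\Delta(P):P\text{ satisfies (4)}\}.$$
Statements about $n=\infty$ hold for every infinite $\mathcal Y$, including $\mathbf R$.

To state the results, set $F_k=0$ for $k\le0$, $F_1=1$, and
$$F_k=F_{k-1}+\dots+F_{k-n+1}\quad\text{for }k\ge2,$$
where the sum includes all earlier terms if $n=\infty$. The sequence is $1,1,1,\dots$ for $n=2$, the Fibonacci sequence for $n=3$, and $1,1,2,4,8,\dots$ for $n=\infty$. Let $A_k=\sum_{j\le k}F_j$ and
$$N(n,K)=A_{\lfloor K/2\rfloor}+A_{\lfloor (K-1)/2\rfloor}.$$

The first proposition limits the identifying content of (3). It is proved in Appendix A.

**Proposition 2.1.** Let $P$ satisfy (4).

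1. If $K=2$, then $\Delta(P)\le\min\{m_0,m_1,m_2\}\le1/3$.
2. If $K\ge3$, then $\Delta(P)\le1-1/N(n,K)$.
3. If $n=2$, then $\Delta(P)\le1/3$ for $K=3$, and $\Delta(P)\le1-1/(K-2)$ for odd $K\ge5$.

The second proposition supplies the examples. In each of them the identifying content is visible in the probability of a single event. It is proved in Appendix B.

**Proposition 2.2.** In each case below, there exist $P$ satisfying (4) and an event $\mathcal A$ such that $U_E(\mathcal A)-U_{EM}(\mathcal A)\ge\gamma$.

1. $K=2$ and $\gamma=\min\{m_0,m_1,m_2\}$, for any prescribed shares $m_0,m_1,m_2$.
2. $K=3$, $n\ge3$ and $\gamma=1/2$.
3. $n\in\{2,3\}$, $K\ge4$ is even and $\gamma=1-1/N(n,K)$, except that $N(n,K)$ is replaced by $N(n,K)-1$ when $n=3$ and $6$ divides $K$.
4. $3\le n<\infty$, $K\ge n+5$ and $\gamma=1-1/N(n,K-n-2)$.
5. $n=\infty$, $K\ge10$ and $\gamma=1-16/(7N(\infty,K))$.

In cases 3–5, $\Theta_{EM}$ is a singleton and $U_{EM}(\mathcal A)=0$. In cases 3 and 4, $\mathcal A=\{y_0\ne y_1\}$. Each example remains available for larger $n$ and $K$.

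Together, the propositions give the main result. For $3\le n<\infty$, let $\lambda_n\in(1,2)$ solve $\lambda^{-1}+\dots+\lambda^{-(n-1)}=1$, and let $\lambda_\infty=2$. In particular, $\lambda_3$ is the golden ratio.

**Corollary 2.1.**

1. $\Gamma(n,2)=1/3$ and $\Gamma(n,4)=2/3$ for all $n\ge2$, and $\Gamma(n,3)=1/2$ for all $n\ge3$.
2. For a binary outcome, $\Gamma(2,3)=1/3$ and
$$\Gamma(2,K)=1-\frac1{2\lfloor K/2\rfloor-1}\quad\text{for }K\ge4.$$
3. For a ternary outcome and even $K\ge4$ not divisible by $6$,
$$\Gamma(3,K)=1-\frac1{F_{K/2+3}-2},$$
where $F_j$ is the $j$th Fibonacci number.
4. For each $3\le n\le\infty$, there are constants $0<c_n\le C_n<\infty$ such that
$$c_n\lambda_n^{-K/2}\le1-\Gamma(n,K)\le C_n\lambda_n^{-K/2}\quad\text{for all }K\ge2.$$

The example with $n=3$ and $K=8$ shows where these numbers come from. The population consists of eleven equally likely units. The table lists how many units with each pair $(Y_0,Y_1)$ are treated at each instrument value. Its last row is the whole population.

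| $z$ | $(1,1)$ | each of $(1,2),(2,1)$ | each of $(1,3),(3,1)$ | each of $(2,3),(3,2)$ | counts of $Y_0$, and of $Y_1$, among the treated |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | $(0,0,0)$ |
| 1 | 1 | 0 | 0 | 0 | $(1,0,0)$ |
| 2 | 0 | 1 | 0 | 0 | $(1,1,0)$ |
| 3 | 0 | 0 | 1 | 1 | $(1,1,2)$ |
| 4 | 1 | 1 | 2 | 0 | $(4,1,2)$ |
| 5 | 1 | 0 | 3 | 1 | $(4,1,4)$ |
| 6 | 0 | 1 | 3 | 1 | $(4,2,4)$ |
| 7 | 1 | 1 | 3 | 1 | $(5,2,4)$ |

The increments of the last column, divided by eleven, are $\alpha_k=\beta_k$. They are nonnegative, so (4) holds. Each is concentrated on a single outcome value, so (3) forces $Y_0=Y_1$ in every group of compliers, and these groups exhaust the population. Yet ten of the eleven units have $Y_0\ne Y_1$.

The intuition for the rate is as follows. Suppose the treated have the same counts for $Y_0$ and $Y_1$, and none of them has $Y_0=Y_1$. The count of one value can then be as large as the sum of the other counts, but no larger. Raising the $n$ counts to this limit in rotation generates the recursion for $F_k$. The untreated face the same constraint when the instrument is read backwards, which explains the exponent $K/2$.

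**Remark 2.1.** The proofs start from known descriptions of the two identified sets. For $\Theta_E$, see Richardson and Robins (2014), Song et al. (2024) and Kolesár, Montiel Olea and Roth (2026). For the decomposition by compliance type behind $\Theta_{EM}$, see Imbens and Rubin (1997) and Marx (2020). The upper bound fits a monotone population inside a given $\mu\in\Theta_E$, one type at a time, and tracks how concentrated the remaining mass can be. The examples use offsetting compliers and defiers, an idea familiar from de Chaisemartin (2017). The constraint on counts described above is a version of the degree condition for loopless multigraphs in Hakimi (1962). ∎

**Remark 2.2.** The value $\Gamma(2,2)=1/3$ can also be computed from Kamat (2018, Proposition 2.1). For a binary instrument, Bai, Shaikh and Vytlacil (2026) study the probability of benefit and the relative treatment effect, including how the largest tightening depends on $m_0,m_1,m_2$. The statements for $K=2$ above give such a profile uniformly over parameters and outcome spaces. I claim no novelty for their specialization to those parameters. ∎

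**Remark 2.3.** In cases 3–5 of Proposition 2.2, $D_0=0$ and $D_{K-1}=1$. Both marginal distributions are therefore point identified, and the generalized monotonicity condition of Bai et al. (2024) holds automatically. All of the identifying content comes from ordering the intermediate instrument values. ∎

**Remark 2.4.** The conclusion in cases 3 and 4 does not depend on empty cells. Give weight $\eta>0$ to an additional population that satisfies (3) and contains every combination of compliance type and outcome pair. All cell probabilities are then positive and (4) holds strictly at every outcome value. Let $m_k'$ be the type shares in the added population. For each complier type, $\alpha_k$ and $\beta_k$ each put at most $\eta m_k'$ outside a common point, while always-takers and never-takers have masses $\eta m'_0$ and $\eta m'_K$. Hence $U_{EM}(\mathcal A)\le2\eta$, whereas $U_E(\mathcal A)\ge(1-\eta)\gamma$. ∎

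**Remark 2.5.** Outside parts 1–3 of Corollary 2.1, I do not determine $\Gamma(n,K)$ exactly. For $n=\infty$ and $K\ge10$, the bounds on $1-\Gamma(n,K)$ differ by a factor of $16/7$. For finite $n$, the factor depends on $n$. ∎

## Appendix A: Proof of Proposition 2.1

For a measure $T$ on $\mathcal Y^2$, let $\pi_0T$ and $\pi_1T$ be its marginals and $|T|$ its mass. I use two standard facts.

**(E)** A probability measure $\mu$ belongs to $\Theta_E$ if and only if there are measures $0\le T_z\le\mu$ with $\pi_1T_z=P_{1|z}$ and $\pi_0(\mu-T_z)=P_{0|z}$ for every $z$.

For necessity, take $T_z=\text{Prob}\{(Y_0,Y_1)\in\cdot\,,D_z=1\}$. For sufficiency, draw $(Y_0,Y_1)$ from $\mu$ and let the $D_z$ be conditionally independent with success probabilities $dT_z/d\mu$.

**(EM)** $\Theta_{EM}$ consists of the sums $\nu_0+\dots+\nu_K$ of nonnegative measures with $\pi_0\nu_k=\alpha_k$ for $k\ge1$ and $\pi_1\nu_k=\beta_k$ for $k\le K-1$.

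Indeed, let $\nu_k$ describe the units with $D_z=1\{z\ge k\}$. The restrictions from the data are $P_{1|z}=\sum_{k\le z}\pi_1\nu_k$ and $P_{0|z}=\sum_{k>z}\pi_0\nu_k$, and differencing them gives (EM).

Fix $\mu\in\Theta_E$ and measures $T_z$ as in (E), and write $p_k=|T_k|=m_0+\dots+m_k$. For $1\le k\le K-1$,
$$\pi_0(T_k-T_{k-1})=\alpha_k,\qquad\pi_1(T_k-T_{k-1})=\beta_k. \tag{A-1}$$

Call nonnegative measures $(\nu_0,\dots,\nu_K)$ a *partial allocation* if they satisfy the marginal conditions of (EM) with $\le$ in place of $=$, and $\sum_k\nu_k\le\mu$. Every partial allocation can be enlarged to an element of $\Theta_{EM}$. For $1\le k\le K-1$, add a coupling of the two residual marginals, which have equal mass. For $k\in\{0,K\}$, add the residual marginal with an arbitrary value of the other coordinate.

Both $\mu$ and the enlarged measure dominate $\sum_k\nu_k$. The distance from $\mu$ to $\Theta_{EM}$ is therefore at most $1-\varepsilon$, where $\varepsilon$ is the supremum of $\sum_k|\nu_k|$ over partial allocations.

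**Part 1: A growth inequality.** I show that
$$p_k\le(\varepsilon-m_K)A_k+m_0F_{k+1}\quad\text{for }0\le k\le K-1. \tag{A-2}$$

Set $\nu_0=T_0$. The measures $\nu_1,\dots,\nu_{K-1}$ will be chosen in turn subject to
$$\pi_0\nu_k\le\alpha_k,\qquad\pi_1\nu_k\le\beta_k,\qquad0\le\nu_k\le\mu-\rho_{k-1}, \tag{A-3}$$
where $\rho_k=\nu_0+\dots+\nu_k$. Write $e_k=|\nu_k|$ and $e=|\rho_{K-1}|$.

For any such choice, (A-1) gives $\pi_d\rho_k\le\pi_dT_k$ for $d=0,1$. In particular, $\pi_0(\mu-\rho_{K-1})\ge\alpha_K$. Weighting $\mu-\rho_{K-1}$ by the density of $\alpha_K$ with respect to this marginal produces an admissible $\nu_K$ of mass $m_K$. Hence
$$m_0\le e\le\varepsilon-m_K. \tag{A-4}$$
It thus suffices to make the choices so that
$$p_k\le eA_k+m_0F_{k+1}. \tag{A-5}$$
This holds with equality at $k=0$.

*Infinite $\mathcal Y$.* Let $\tau=(T_k-\rho_{k-1})_+$, so that $\tau\le\mu-\rho_{k-1}$ and $|\tau|\le p_k$. Since $\pi_d\tau\ge\pi_dT_k-\pi_d\rho_{k-1}\ge\pi_d(T_k-T_{k-1})$, the densities $g_0=d\alpha_k/d\pi_0\tau$ and $g_1=d\beta_k/d\pi_1\tau$ can be taken in $[0,1]$. Then $d\nu_k=g_0(y_0)g_1(y_1)\,d\tau$ satisfies (A-3). From $g_0g_1\ge g_0+g_1-1$ we get $e_k\ge2m_k-p_k$, that is, $p_k\le2p_{k-1}+e_k$. Iterating gives, for $k\ge1$,
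$$p_k\le2^km_0+2^{k-1}(e-m_0)=2^{k-1}(e+m_0).$$
This is (A-5), because $A_k=F_{k+1}=2^{k-1}$.

*Finite $\mathcal Y$.* Choose $\nu_k$ of maximal mass subject to (A-3). This is a maximum flow problem from a source, through the values of $Y_0$ and then of $Y_1$, to a sink. The three layers of arcs have capacities $\alpha_k$, $\mu-\rho_{k-1}$ and $\beta_k$. By the max-flow min-cut theorem (Ford and Fulkerson, 1956), the maximal flow equals the capacity of a cut and saturates its arcs. So there are $R,C\subseteq\mathcal Y$ with
$$e_k=\alpha_k(R^c)+(\mu-\rho_{k-1})(R\times C)+\beta_k(C^c), \tag{A-6}$$
and with $\pi_0\nu_k=\alpha_k$ on $R^c$ and $\pi_1\nu_k=\beta_k$ on $C^c$.

Define $x^d_k=\pi_d(T_k-\rho_k/2)$ for $d=0,1$. These are nonnegative measures of mass $p_k-|\rho_k|/2$. The increments $x^d_k-x^d_{k-1}$ are nonnegative and have mass $m_k-e_k/2$.

Inclusion–exclusion and $T_k\le\mu$ give
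$$\pi_0T_k(R)+\pi_1T_k(C)\le p_k+\mu(R\times C).$$
Substituting (A-1) and (A-6) yields
$$\pi_0T_{k-1}(R)+\pi_1T_{k-1}(C)+m_k\le p_{k-1}+e_k+\rho_{k-1}(R\times C).$$
The last term is at most $\frac12\pi_0\rho_{k-1}(R)+\frac12\pi_1\rho_{k-1}(C)$. Therefore
$$x^0_{k-1}(R)+x^1_{k-1}(C)+m_k\le p_{k-1}+e_k.$$
Using $p_{k-1}=|x^1_{k-1}|+|\rho_{k-1}|/2$ and $|\rho_{k-1}|+e_k\le e$, we obtain
$$x^0_{k-1}(R)+(m_k-e_k/2)\le x^1_{k-1}(C^c)+e/2. \tag{A-7}$$

Let $s_k(j)$ be the largest mass that $x_k^0$ or $x_k^1$ assigns to a set of at most $j$ points. I claim that
$$s_k(j)\le s_{k-1}(j-1)+s_{k-1}(n-1)+e/2\quad\text{for }1\le j\le n. \tag{A-8}$$
The derivation of (A-7) is symmetric in the two coordinates, so it is enough to bound $x_k^0(I)$ for a set $I$ of at most $j$ points.

If $I$ meets $R$ and $C\ne\emptyset$, then
$$x_k^0(I)\le x^0_{k-1}(I\setminus R)+x^0_{k-1}(R)+(m_k-e_k/2),$$
and (A-7) gives the claim. Otherwise, $\pi_0\nu_k=\alpha_k$ on $I$: either $I\subseteq R^c$, or $C=\emptyset$ and (A-6) forces $e_k=m_k$. In that case
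$$x_k^0(I)\le x_{k-1}^0(I)+e_k/2\le s_{k-1}(j-1)+s_{k-1}(1)+e/2.$$
Since $n\ge2$, this proves (A-8).

Now put $b_k=(eA_k+m_0F_{k+1})/2$. Then $b_k=0$ for $k<0$ and $b_0=m_0/2$. Summing the recursion for $F_k$ gives $A_k=1+A_{k-1}+\dots+A_{k-n+1}$ for $k\ge1$, and hence
$$b_k=e/2+b_{k-1}+\dots+b_{k-n+1}\quad\text{for }k\ge1.$$
As $s_k(0)=0$ and $s_0(j)\le b_0$, induction using (A-8) shows that $s_k(j)\le b_k+\dots+b_{k-j+1}$. Thus $p_k\le s_k(n)+e/2\le2b_k$ for $k\ge1$, which is (A-5).

**Part 2: The first two assertions.** Interchanging the treatments and reversing the order of the instrument values preserves the model and $\varepsilon$. Applying (A-2) to the reversed model gives, for $k+l=K-1$,
$$1-p_k\le(\varepsilon-m_0)A_l+m_KF_{l+1}.$$
Adding (A-2), we find
$$1\le\varepsilon(A_k+A_l)+m_0(F_{k+1}-A_l)+m_K(F_{l+1}-A_k). \tag{A-9}$$

If $K=2$, the choices $(k,l)=(1,0)$ and $(0,1)$ give $1-\varepsilon\le m_0$ and $1-\varepsilon\le m_2$. Inequality (A-4) gives $1-\varepsilon\le m_1$. This proves the first assertion.

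If $K\ge3$, take $k=\lfloor K/2\rfloor$ and $l=\lfloor(K-1)/2\rfloor$. Average (A-9) with the inequality obtained by exchanging $k$ and $l$:
$$1\le\varepsilon N(n,K)+\tfrac12(m_0+m_K)(F_{k+1}-A_k+F_{l+1}-A_l).$$
Since $F_{j+1}\le A_j$ for $j\ge1$, we conclude that $\varepsilon\ge1/N(n,K)$. This proves the second assertion.

**Part 3: The third assertion.** Let $\mathcal Y=\{0,1\}$ and let $K\ge3$ be odd. The total variation distance is the maximum of $\mu(f)-\nu(f)$ over $f:\mathcal Y^2\to[0,1]$, and $\Theta_{EM}$ is a polytope. By the minimax theorem, it suffices to bound
$$G=\mu(f)-\max_{\nu\in\Theta_{EM}}\nu(f)$$
for each such $f$. After relabelling the values of $Y_1$ if necessary,
$$c=\tfrac12\,[f(0,0)+f(1,1)-f(0,1)-f(1,0)]\in[0,1],$$
and we can write $f=f_0(y_0)+f_1(y_1)-c\,1\{y_0\ne y_1\}$.

Let $h_z=T_z(0,1)-T_z(1,0)$, so that $h_k-h_{k-1}=\beta_k(1)-\alpha_k(1)$. The smallest off-diagonal mass in a coupling of $\alpha_k$ and $\beta_k$ is $|h_k-h_{k-1}|$. Complier type $k$ therefore contributes
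$$\alpha_k(f_0)+\beta_k(f_1)-c\,|h_k-h_{k-1}|$$
to $\max_\nu\nu(f)$.

Suppose two consecutive increments of $h$ have a nonnegative product. Deleting the instrument value between them leaves this maximum unchanged and keeps $\mu$ in $\Theta_E$. The required bound then follows from Part 2 with $K-1$ values, where $N(2,K-1)=K-2$.

Otherwise the $K-1$ increments alternate in sign. After relabelling both outcomes if necessary, which preserves $c$, the first is positive and the last is negative. Let $\bar T=\mu-T_{K-1}$, and put
$$b=\mu(0,1)+\mu(1,0),\qquad s=T_0(1,0)+\bar T(0,1)\le b.$$
Since $-\mu(1,0)\le h_z\le\mu(0,1)$, every increment has absolute value at most $b$. Moreover,
$$h_1-h_0\le\mu(0,1)-T_0(0,1)+T_0(1,0),$$
$$h_{K-2}-h_{K-1}\le\mu(1,0)+\bar T(0,1)-\bar T(1,0).$$

Form $\nu^*\in\Theta_{EM}$ from $\nu_0=T_0$, $\nu_K=\bar T$ and the couplings with the smallest off-diagonal mass. By the preceding bounds, its total off-diagonal mass $\Lambda\le1$ satisfies
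$$\Lambda\le(K-2)b+2s. \tag{A-10}$$
By (A-1), $\nu^*$ has the same marginals as $\mu$. Hence $\mu(f)-\nu^*(f)=c(\Lambda-b)$.

Without leaving $\Theta_{EM}$, we may also move the always-takers at $(1,0)$ and the never-takers at $(0,1)$ to $(0,0)$. This moves mass $s$. Both $f(0,0)-f(1,0)$ and $f(0,0)-f(0,1)$ are at least $2c-1$, so
$$G\le c(\Lambda-b)-(2c-1)_+s\le\max\{0,\ (\Lambda-b)/2,\ \Lambda-b-s\}.$$
The last step evaluates a piecewise linear function of $c$ at $0$, $1/2$ and $1$.

For $K=3$, (A-10) and $s\le b$ give $\Lambda\le3b$ and $\Lambda\le\frac32(b+s)$, so $G\le1/3$. For $K\ge5$, (A-10) gives $\Lambda\le(K-2)(b+s)$, so $G\le\max\{1/2,\,1-1/(K-2)\}=1-1/(K-2)$. ∎

## Appendix B: Proof of Proposition 2.2

Label the outcome values that are used $1,2,\dots$. Write $\delta_i$ and $\delta_{ij}$ for unit masses at $i$ and $(i,j)$.

Let $\mu$ be a nonzero finite measure on $\mathcal Y^2$. A *chain* in $\mu$ is a sequence $T_0,\dots,T_{K-1}$ with $0\le T_z\le\mu$ along which both marginals are nondecreasing. After division by $|\mu|$, (E) and (A-1) show that a chain generates data satisfying (4), with $\mu/|\mu|\in\Theta_E$. Repeating a term or adding unused outcome values affects none of the arguments below, so every example extends to larger $K$ and $n$.

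**Part 1: Cases 1 and 2.** For case 1, let $t=\min\{m_0,m_1,m_2\}$ and take
$$\mu=t\delta_{21}+t\delta_{22}+(1-2t)\delta_{11},$$
$$T_0=t\delta_{21}+(m_0-t)\delta_{11},\qquad T_1=t\delta_{22}+(m_0+m_1-t)\delta_{11}.$$
This chain has the prescribed shares, with $\alpha_1=m_1\delta_1$ and $\beta_1=(m_1-t)\delta_1+t\delta_2$. By (EM), every $\nu\in\Theta_{EM}$ has $\nu(1,2)\ge t$, while $\mu(1,2)=0$.

For case 2, take $\mu=\delta_{11}+\delta_{12}+\delta_{21}+\delta_{32}$ and
$$T_0=\delta_{11},\qquad T_1=\delta_{12}+\delta_{21},\qquad T_2=\delta_{11}+\delta_{21}+\delta_{32}.$$
The pairs of marginal increments are $(\delta_2,\delta_2)$ and $(\delta_3,\delta_1)$. Every $\nu\in\Theta_{EM}$ thus puts mass at least $1/2$ on the $\mu$-null set $\{(2,2),(3,1)\}$. In both cases, let $\mathcal A$ be the complement of the $\mu$-null set.

**Part 2: A common building block.** The remaining chains run from $0$ to $\mu$, so $m_0=m_K=0$. At every step, at least one marginal increment will be concentrated on one point. The coupling in (EM) is then unique, and $\Theta_{EM}$ is a singleton.

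Call a step *diagonal* if both increments are concentrated on the same point. If all steps are diagonal and $\mu$ puts mass one on $\{y_0=y_1\}$, then $\mathcal A=\{y_0\ne y_1\}$ satisfies
$$U_{EM}(\mathcal A)=0,\qquad U_E(\mathcal A)\ge1-1/|\mu|. \tag{B-1}$$
Note also that the step from $\mu-T'$ to $\mu-T$ has the same increments as the step from $T$ to $T'$.

For finite $n$, let $i_k\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. For $n=\infty$, let $i_k=k$. Define $v_k=\sum_{1\le j\le k}F_j\delta_{i_j}$, which has mass $A_k$. For $k\ge1$,
$$v_k(i_k)=\sum_{j\ne i_k}v_k(j)+1\{i_k=1\}. \tag{B-2}$$
For $k\le n$ this is the definition of $F_k$. For $k>n$ it follows by induction, since $v_k-v_{k-n}$ puts mass $F_k$ on $i_k$ and mass $F_{k-1}+\dots+F_{k-n+1}=F_k$ elsewhere.

Let $E_{i,j}=\delta_{ij}+\delta_{ji}$. Set $S_0=0$ and, for $k\ge1$,
$$S_k=\sum_{j\ne i_k}v_k(j)E_{i_k,j}+1\{i_k=1\}\delta_{11}.$$
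By (B-2), both marginals of $S_k$ equal $v_k$, so each step from $S_{k-1}$ to $S_k$ is diagonal. An entry of a measure cannot exceed either of its marginals. Consequently, $S_0,\dots,S_J\le\mu$ whenever
$$\mu(1,1)\ge1\quad\text{and}\quad\mu(i,j)\ge\min\{v_J(i),v_J(j)\}\ \text{ for all }i\ne j. \tag{B-3}$$

**Part 3: Case 3.** Write $K=2J$ and use the sequence
$$S_0,\dots,S_{J-1},\ \mu-S_{J-1},\dots,\mu-S_0.$$

First suppose $1\in\{i_{J-1},i_J\}$, and let $\mu=S_{J-1}+S_J$. Its diagonal part is $\delta_{11}$. Since $n\le3$, every pair of distinct values contains $i_{J-1}$ or $i_J$, so (B-3) holds with $J-1$ in place of $J$. The middle step goes from $S_{J-1}$ to $S_J$ and is diagonal. Thus (B-1) applies with $|\mu|=A_{J-1}+A_J=N(n,K)$.

The remaining possibility is that $n=3$ and $3$ divides $J$. Let $\mu=S_{J-1}+S_J+\delta_{11}-E_{1,3}$. Its diagonal part is again $\delta_{11}$. Applying (B-2) at $J-2$ gives
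$$\mu(1,3)=\mu(3,1)=v_{J-2}(1)-1\ge v_{J-2}(3)=v_{J-1}(3),$$
so (B-3) still holds at $J-1$. Both increments in the middle step equal $(F_J-1)\delta_3$. Thus (B-1) applies with $|\mu|=N(3,K)-1$.

**Part 4: Case 4.** Let $J=\lfloor(K-n-2)/2\rfloor$. List the outcome values as $a_r=i_{J+2-r}$ for $1\le r\le n$. For $r\ge2$, put
$$x_r=v_J(a_r)=v_{J+2-r}(a_r),\qquad t_r=\sum_{s>r}x_s.$$
Identity (B-2) at $J+2-r$ gives $t_r\le x_r$; both sides vanish if that index is not positive. Put $x_1=x_2$, and let $x$ be the measure with $x(a_r)=x_r$. By (B-2), $x$ is obtained from $v_J$ by weakly raising the mass at $a_1$ alone.

Abbreviate $E_{a_r,a_s}$ to $[r,s]$, and define
$$\mu'=(2x_2-t_2)[1,2]+\sum_{r<s,\ s\ge3}x_s[r,s],\qquad\mu=\mu'+\delta_{11}.$$
Condition (B-3) holds, since $2x_2-t_2\ge x_2$. The common marginal $w$ of $\mu'$ equals $2x_2$ at $a_1$ and $a_2$, and $(s-1)x_s+t_s$ at $a_s$ for $s\ge3$. In particular, $w\ge2x$.

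It remains to move the marginals from $x$ to $w-x$, one coordinate at a time. For $2\le r\le n$, let
$$V_r=\sum_{3\le s<s'\le r}x_{s'}[s,s']+\sum_{s\ge3}g_{rs}\big([1,s]+[2,s]\big)+\Big(x_2-\sum_{s\ge3}g_{rs}\Big)[1,2],$$
where $g_{rs}=(x_s+t_r1\{s\le r\})/2$. For $3\le s\le r$ we have $t_r\le t_s\le x_s$. Hence $g_{rs}\le x_s$ for all $s\ge3$, and $\sum_sg_{rs}\le t_2\le x_2$. It follows that $0\le V_r\le\mu'$.

The common marginal of $V_r$ at $a_s$ is $x_s$ if $s\le2$ or $s>r$. If $3\le s\le r$, it is
$$(s-3)x_s+(t_s-t_r)+(x_s+t_r)=w(a_s)-x_s.$$
So $V_2$ has marginal $x$, $V_n$ has marginal $w-x$, and every intermediate step is diagonal. Therefore
$$S_0,\dots,S_J,\ V_2,\dots,V_n,\ V_n+\delta_{11},\ \mu-S_J,\dots,\mu-S_0$$
is a chain with only diagonal steps. It has $2J+n+2\le K$ terms. Finally, $|\mu|\ge2|x|\ge2A_J\ge N(n,K-n-2)$, and (B-1) applies.

**Part 5: Case 5.** Let $J=\lfloor K/2\rfloor-3\ge2$, $v=v_J$ and $p=|v|=2^{J-1}$. The symmetric measure
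$$W=S_1+\dots+S_J+\tfrac12E_{1,2}$$
is supported on $L^2$, where $L=\{1,\dots,J\}$. It has mass $2p$ and diagonal part $\delta_{11}$. Its common marginal $w$ satisfies $w\ge v$ and $|w-v|=p$. With $a=J+1$ and $b=J+2$, define
$$\mu=W+w\otimes\delta_a+\delta_a\otimes v+p\delta_{ab}+p\delta_{bb},$$
$$V=S_J+(w-v)\otimes\delta_a+p\delta_{ab}.$$
Then $|\mu|=7p$. As $S_{J+1}=v\otimes\delta_a+\delta_a\otimes v$, all of $S_0,\dots,S_{J+1}$ and $V$ lie below $\mu$. The relevant marginals are:

| | $\pi_0$ | $\pi_1$ |
|---|---|---|
| $S_{J+1}$ | $v+p\delta_a$ | $v+p\delta_a$ |
| $V$ | $w+p\delta_a$ | $v+p\delta_a+p\delta_b$ |
| $\mu-V$ | $w+p\delta_a+p\delta_b$ | $w+p\delta_a+p\delta_b$ |

Thus $S_0,\dots,S_{J+1},V,\mu-V,\mu-S_{J+1},\dots,\mu-S_0$ is a chain with $2J+6\le K$ terms. Each step has an increment concentrated on one point. The unique element of $\Theta_{EM}$ is supported on
$$\{(i,i):i\le J+1\}\cup(L\times\{b\})\cup(\{b\}\times L),$$
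and $\mu$ gives this set mass one. Its complement $\mathcal A$ has $U_{EM}(\mathcal A)=0$ and $U_E(\mathcal A)\ge1-1/(7p)$. The claim follows because $N(\infty,K)$ equals $12p$ for even $K$ and $16p$ for odd $K$. ∎

## Appendix C: Proof of Corollary 2.1

We have $N(n,3)=2$, $N(n,4)=3$ and $N(2,K)=K-1$. For $n=3$, the identity $A_k=F_{k+2}-1$ gives $N(3,2J)=F_{J+3}-2$. The first three assertions follow by comparing Proposition 2.1 with cases 1–3 of Proposition 2.2, extended to larger $n$ or $K$ where needed.

For $3\le n<\infty$ and $k\ge n$, the number $F_k\lambda_n^{-k}$ is a weighted average of its $n-1$ predecessors. It therefore stays between the smallest and largest of its first $n-1$ values, which are positive. Hence $N(n,K)$ and $N(n,K-n-2)$ are both of order $\lambda_n^{K/2}$. For $n=\infty$, we have $A_k=2^{k-1}$, so $N(\infty,K)$ is of order $2^{K/2}$. The fourth assertion follows from Proposition 2.1 and cases 4 and 5 of Proposition 2.2. The finitely many smaller values of $K$ are absorbed into the constants, since $0<1-\Gamma(n,K)\le1$. ∎

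## References

Bai, Y., S. Huang, S. Moon, A. M. Shaikh and E. J. Vytlacil (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Bai, Y., A. M. Shaikh and E. J. Vytlacil (2026). Quantifying identifying power on a common domain. arXiv:2612.35819.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92, 1171–1176.

de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. *Quantitative Economics* 8, 367–396.

Ford, L. R. and D. R. Fulkerson (1956). Maximal flow through a network. *Canadian Journal of Mathematics* 8, 399–404.

Hakimi, S. L. (1962). On realizability of a set of integers as degrees of the vertices of a linear graph. I. *Journal of the Society for Industrial and Applied Mathematics* 10, 496–506.

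Heckman, J. J. and E. J. Vytlacil (2001). Instrumental variables, selection models, and tight bounds on the average treatment effect. In *Econometric Evaluation of Labour Market Policies*. Physica.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Imbens, G. W. and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64, 555–574.

Kamat, V. (2018). On the identifying content of instrument monotonicity. arXiv:1807.01661.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83, 2043–2063.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225, 231–253.

Kolesár, M., J. L. Montiel Olea and J. Roth (2026). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

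Marx, P. (2020). Sharp bounds in the latent index selection model. arXiv:2012.02390.

Richardson, T. S. and J. M. Robins (2014). ACE bounds; SEMs with equilibrium conditions. *Statistical Science* 29, 363–366.

Song, Y., F. R. Guo, K. C. G. Chan and T. S. Richardson (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.
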